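# The Regret–Power Frontier of Bandits with Habituation and Recovery Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

**Problem definition:** A micro-randomized trial (MRT) must randomize its prompts in order to test them, whereas a participant who habituates to prompts is best served by a regular schedule. Current bandit designs secure statistical power by clipping action probabilities. We ask how much regret a powered trial must incur, and which design incurs the least.

**Methodology/Results:** Consider a send-or-withhold decision with a known convex recovery curve and an arbitrary bounded baseline. We determine the regret–power frontier at every value of the treatment effect, up to a constant factor in the detectable effect size and an additive learning term. Regret is measured against the best schedule for the whole horizon. The frontier is attained by *dithering*, which moves a few prompts of an evenly spaced schedule by one round at random. Clipping can be worse by an unbounded factor. For a fixed number of participants the learning term is minimax optimal, and it is $o(\sqrt T)$ whenever recovery is never complete. Its order is $\sqrt{T/\log T}$ for geometric recovery and $T^{\gamma/(2\gamma+1)}$ for power-law recovery with exponent $\gamma>2$. We also find the cost of power near the global null for any number of arms with common dynamics, and show that three arms with different dynamics can force regret $T^{2/3}$.

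**Managerial implications:** A trial can obtain its power by randomizing the timing of prompts while holding their number nearly fixed. The cost to participants then depends on the curvature of the recovery curve at a few identifiable lags.

## 1. Introduction

Adaptive trials in mobile health have two purposes: to treat their participants well, and to establish whether the treatment works. Yao et al. (2021) reconciled these purposes in contextual bandits by keeping every action probability above a floor $p_{\min}$. Li et al. (2025) brought this approach to the reducing or gaining unknown efficacy (ROGUE) bandits of Mintz et al. (2020), in which an action weakens with use and recovers with rest. Their regret bound for clipped Thompson sampling is $\tilde O(T^{3/4})+O(p_{\min}T)$.

That bound leaves three questions open. Is the linear term a cost of power, or only a cost of clipping? What is the correct learning rate? And what can be guaranteed against an oracle that plans ahead? The last question arises because their analysis compares each action with the best action in the states the learner has itself produced. Such a comparison does not charge the learner for wearing out an arm.

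This paper answers all three questions for the basic MRT decision of whether to send a prompt.

### 1.1. Applications in MRTs

Suppose an office worker responds best to two activity prompts in every five decision points. The best schedule repeats 00101. Because it is predictable, it cannot separate the effect of a prompt from a rhythm in the worker's day.

Clipping allows a deviation at every decision point, and so produces back-to-back prompts and long silences. A dithered schedule tosses one coin per cycle and plays either 00101 or 01001. The number of prompts is unchanged, all gaps are still two or three, and every cycle contains a randomized comparison. We show that designs of this kind are nearly optimal at every prompt rate and every level of power.

### 1.2. Contributions

Consider $N$ participants and $T$ rounds. Let $v=\sigma^2\log(1/\alpha)/(NT\Delta^2)$, where $\sigma^2$ is the noise variance, $\alpha$ is the error rate and $\Delta$ is the effect size to be detected.

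1. **The frontier.** We give an explicit function $\Psi$ such that every powered design has regret at least $NT\,\Psi(\theta,v)-O(N)$ at every effect $\theta$. One algorithm, which does not know $\theta$, is powered and has regret at most $NT\,\Psi(\theta,c_\sigma v)$ plus a learning term. The constant $c_\sigma$ depends only on $\sigma$ (Theorem 3).

2. **The learning rate.** For fixed $N$ and each recovery curve, we determine the minimax regret up to a constant factor, with no logarithmic gap (Theorem 2). Habituation with unbounded memory brings this rate strictly below the $\sqrt T$ of a stationary bandit.

3. **The cost of clipping.** We prove a lower bound for all clipped designs, including those that know $\theta$ and plan ahead (Proposition 3). On one fixed instance, clipping loses $\Omega(T/\log T)$ where dithering loses $O(\sqrt{T/\log T})$ under the same power requirement.

4. **More arms.** Theorem 4 treats the multi-arm test of Li et al. (2025) near its global null. Proposition 4 shows that the two-arm learning bound fails for general three-arm problems.

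### 1.3. Literature review

The paper draws on bandits with memory, on inference in adaptive trials, and on the theory of regular schedules.

#### 1.3.1. Multi-armed bandits

Leqi et al. (2021) study geometric satiation with unknown, noisy dynamics and measure regret against a lookahead policy. For a known memory map of finite length, Liu and Jia (2026) obtain $\tilde O(\sqrt T)$ regret against the best action sequence. Their matching lower bound is a worst case over memory maps, whereas ours holds for each recovery curve. Neither paper has a power constraint or an arbitrary baseline.

Greenewald et al. (2017) and Krishnamurthy et al. (2018) remove an arbitrary baseline by centering the action, and we use their device. Our confidence widths follow the idea of Audibert and Bubeck (2009) for avoiding a logarithm. Dekel et al. (2014) showed that switching costs and a drifting common loss force regret of order $T^{2/3}$. Proposition 4 produces that mechanism from habituation alone.

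#### 1.3.2. Micro-randomized trials and adaptive experiments

The standard MRT analysis requires validity without a correct baseline model (Liao et al. 2016, Boruvka et al. 2018, Yao et al. 2021). We adopt that requirement. The quantity $\sum p(1-p)$, which we call information, is familiar from power calculations in this literature.

Simchi-Levi and Wang (2025) determine the minimax tradeoff between regret and estimation error in stationary bandits, and Sahu and Wells (2026) do so under smooth exogenous drift. In those models an exploratory action does not change later rewards. Basse et al. (2019) design minimax experiments for measuring habituation, without a regret objective.

#### 1.3.3. Regular schedules and restricted randomization

The optimality of evenly spaced sequences without a randomization constraint is classical. Hubbard (1978) and Pokrovsky and Uimin (1978) established it for convex pair interactions, and Hajek (1985) for multimodular costs. Bak and Bruinsma (1982) described the resulting staircase of optimal rates. The case $d=0$ of Theorem 1 belongs to these authors.

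The tension between balance and predictability in clinical trials goes back to Blackwell and Hodges (1957) and Efron (1971). Dithering is a standard tool in quantization (Schuchman 1964). To our knowledge, its near-optimality under a randomization constraint is new, as are the frontier and the learning rates derived from it.

## 2. Problem setting and preliminaries

### 2.1. ROGUE bandit setting

In round $t\le T$, participant $i\le N$ is prompted ($a_{i,t}=1$) or not ($a_{i,t}=0$). The reward is

$$r_{i,t}=b_{i,t}+a_{i,t}(\theta-x_{i,t})+\varepsilon_{i,t},\qquad x_{i,t}=\sum_{s<t}J(t-s)\,a_{i,s}.\tag{1}$$

Here $\theta$ is the unknown effect of a prompt on a rested participant, $b_{i,t}$ is an unknown baseline, and $J$ is the recovery curve. Decision points are ordered by $t$ and then by $i$. A *design* chooses each action using all earlier data and its own random draws.

For one participant's action sequence, put $G(a)=\sum_t a_t(\theta-x_t)$. The regret of a design is

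$$R(\theta,b)=N\max_{a\in\{0,1\}^T}G(a)-\sum_i\mathbb E\,G(a_i).$$

When actions do not affect the baseline, this is the expected reward lost against an oracle that plans the whole trial.

The scalar linear dynamics of Li et al. (2025), when they describe habituation and gradual recovery, give $J(k)=\lambda A^{k-1}$ with $\lambda>0$ and $0<A<1$. Two further features of their model reduce to (1).

- *The control arm may habituate too*, with curve $J_0$. Expand $(1-a_s)(1-a_t)$. Up to an action-independent term and a bounded error per participant, the total reward is that of (1) with curve $J+J_0$ and effect $\theta+2\sum_kJ_0(k)$. The observations differ by a known function of the actions.
- *Initial states may be unknown.* Their influence decays geometrically. After $O(\log NT)$ rounds are discarded, the data are within total variation $(NT)^{-2}$ of data with known initial states. This costs $O(N\log NT)$ regret and adds at most $(NT)^{-2}$ to error probabilities.

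### 2.2. Assumptions

**Assumption 1.** The curve $J:\{1,2,\dots\}\to[0,\infty)$ is known and convex, and $M=\sum_k kJ(k)<\infty$.

Known dynamics are part of the ROGUE framework. Convexity says that recovery is fastest just after a prompt. It holds for geometric curves, their mixtures and power laws.

**Assumption 2.** We have $|\theta|\le1$ and $|b_{i,t}|\le1$. The baseline may depend on anything that precedes decision point $(i,t)$, but not on randomness drawn at that point.

This allows daily rhythms, trends and differences between participants.

**Assumption 3.** Each $\varepsilon_{i,t}$ is $\mathcal N(0,\sigma^2)$, with $\sigma>0$ known, independently of the past and the current action.

Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $M$ and $\sigma$. We write $\|y\|$ for the distance from $y$ to the nearest integer.

### 2.3. Hypothesis testing with an unknown baseline

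Fix $\alpha\in(0,1/5]$ and $\Delta\in(0,1]$.

**Definition 1.** A design is *powered* if, for every threshold $\theta^\circ$, it admits a test of $H_0:\theta\le\theta^\circ$ against $H_1:\theta\ge\theta^\circ+\Delta$ whose two error probabilities are at most $\alpha$ under every baseline.

The lower bound at a given $\theta$ will use only one test, which separates $\theta$ from a value at distance $\Delta$. It therefore also applies to a trial with a single prespecified hypothesis, at both $\theta^\circ$ and $\theta^\circ+\Delta$.

## 3. Dithering in the ROGUE setting

This section identifies a nearly cheapest way to make a schedule unpredictable, and then uses it to learn $\theta$. The text explains the ideas, and the Appendix contains complete proofs.

### 3.1. Dithered schedules

A *stationary schedule* is a stationary binary process $(a_t)_{t\in\mathbb Z}$. Its *rate* is $\rho=\mathbb Ea_0$ and its *value* is $\theta\rho-\sum_kJ(k)\mathbb E[a_0a_{-k}]$. Its *information* is $\mathbb E\operatorname{Var}(a_0\mid a_{-1},a_{-2},\dots)$. Its *window counts* are $n_k=a_{1-k}+\dots+a_0$.

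**Definition 2.** Let $0\le d\le\rho\le1-d$. Let $U$ be uniform on $[0,1)$, and let $(\zeta_t)$ be independent fair bits, independent of $U$. The *$(\rho,d)$-dithered schedule* is

$$a_t=S_t-S_{t-1},\qquad S_t=\lfloor U+\rho t+d\,\zeta_t\rfloor.\tag{2}$$

Round $t$ is a *coin round* if the fractional part of $U+\rho t$ is at least $1-d$.

In a coin round, a prompt that is almost due is sent one round early with probability $1/2$.

To express the cost of this schedule, define the curvatures $w_k=J(k-1)-2J(k)+J(k+1)\ge0$ for $k\ge2$, and set $w_1=0$. Let $\varphi(y)=\sum_{j\ge1}(y-j)_+$, which interpolates $\binom n2$ linearly. Put

$$H(\rho)=\sum_kw_k\varphi(k\rho),\qquad H_d(\rho)=H(\rho)+\frac14\sum_kw_k\,\big(d-\|k\rho\|\big)_+,\tag{3}$$

$$V_d(\theta)=\max_{d\le\rho\le1-d}\{\theta\rho-H_d(\rho)\},\qquad V=V_0,\qquad \Psi(\theta,d)=V(\theta)-V_d(\theta).\tag{4}$$

The function $\Psi$ is nondecreasing in $d\in[0,1/2]$. A maximizer defining $V(\theta)$ is called an *optimal rate*.

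**Theorem 1.**

(a) The $(\rho,d)$-dithered schedule is stationary. It has rate $\rho$, information at least $d/4$, and value $\theta\rho-H_d(\rho)$.

(b) Take any stationary schedule with rate $\rho$ and information at least $d$. Then $d\le\rho\le1-d$. For every $k$ and every convex $f$, its $\mathbb Ef(n_k)$ is at least that of the $(\rho,d)$-dithered schedule. In particular, its value is at most $V_d(\theta)$.

Hence, for $d\le1/8$, the least loss per round of a stationary schedule with information at least $d$ lies between $\Psi(\theta,d)$ and $\Psi(\theta,4d)$.

The comparison in (b) does not involve $J$, so one family of schedules serves all recovery curves. It rests on the observation that a window count cannot stay at one integer when its last action is unpredictable. Formula (3) shows that dithering pays only for the lags $k$ at which $k\rho$ is nearly an integer.

The lower bound extends to adaptive designs over a finite horizon. Let $p_{i,t}$ be the conditional probability of a prompt given all earlier actions and rewards. Define $\bar I=(NT)^{-1}\sum_{i,t}\mathbb E[p_{i,t}(1-p_{i,t})]$.

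**Proposition 1.** We have $TV(\theta)\le\max_aG(a)\le TV(\theta)+M$. Every design satisfies $R(\theta,b)\ge NT\,\Psi(\theta,\bar I)-NM$.

### 3.2. Algorithm description

The algorithm runs (2) in blocks of prime length, which makes the number of coin rounds deterministic.

Given a prime $L$, an amplitude $d\le1/3$ and a rate $\rho\in[d,1-d]$, let $m=\lceil dL\rceil$. Let $\ell$ be an integer in $[m,L-m]$ nearest to $\rho L$. A *$(\rho,d,L)$-block* consists of rounds $1,\dots,L$ of (2) with parameters $(\ell/L,m/L)$ and with $U$ uniform on $\{0,1/L,\dots,(L-1)/L\}$. We draw $U$ and $\zeta_0$ before the block, and $\zeta_t$ in round $t$.

The *score* of a coin round is $Y=2(2a-1)(r+ax)$. Put $\nu^2=4\sigma^2+9$.

**Lemma 1.** A $(\rho,d,L)$-block has exactly $\lceil dL\rceil$ coin rounds. Given the history before the block, its expected contribution to $G$ is at least $L(\theta\rho-H_d(\rho))-C$. Given everything before a coin round, its score satisfies $\mathbb Ee^{z(Y-\theta)}\le e^{z^2\nu^2/2}$ for all real $z$.

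Assume from now on that $T\ge2$ and $NT\,V(1)\ge1$. Define the *learning scale* $\Gamma\ge1$ as the unique solution of

$$\Gamma=NT\;V(1/\Gamma).\tag{5}$$

Let $\rho_\delta(\theta)$ be the smallest maximizer defining $V_\delta(\theta)$.

> **Algorithm 1: ROGUE-Dither**
>
> **Input:** a minimum amplitude $\delta\in[0,1/3]$.
>
> 1. Set $j^*=\lceil\log_2\Gamma\rceil$ and $c_j=\nu2^{-j}\sqrt{6(j^*-j)}$. Start at stage $j=0$ with $\hat\theta_0=0$.
> 2. While at least two rounds remain:
>    - Set $\rho^\pm=\rho_\delta(\hat\theta_j\pm c_j)$, $\rho=(\rho^-+\rho^+)/2$ and $d=\max\{\delta,(\rho^+-\rho^-)/3\}$.
>    - If $j<j^*$, $d>0$, and the least prime $L\ge4^{j+1}/(Nd)$ fits in the remaining time, give each participant an independent $(\rho,d,L)$-block. Let $\hat\theta_{j+1}$ be the mean score of these blocks, and increase $j$ by one.
>    - Otherwise, give each participant an independent $(\rho,d,L)$-block, with $L$ the largest prime that fits.
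> 3. If one round remains, send no prompt.

The amplitude is thus the larger of what the test requires and what the uncertainty about the best rate permits. Planning reduces to maximizing a concave function of one variable.

### 3.3. Regret analysis

**Theorem 2.** For every $\theta$ and every baseline, ROGUE-Dither satisfies

$$R(\theta,b)\le NT\,\Psi(\theta,\delta)+C\,(\Gamma+N\log NT).$$

Conversely, every design has $\sup_\theta R(\theta,0)\ge c\,\Gamma$.

The proof uses two facts. First, dithering at the midpoint of two plausible rates costs no more than the average of their deterministic schedules, so exploration carries no extra charge. Second, a mistaken effect size never costs more than the value of an effect as large as the mistake. To state this precisely, let $D_\delta(\theta,\rho)=V_\delta(\theta)-\theta\rho+H_\delta(\rho)$.

**Lemma 2.** Let $\theta,\theta'\in\mathbb R$.

(a) If $\rho^*$ is any maximizer defining $V_\delta(\theta)$, then $D_\delta(\theta,\rho)\ge H(|\rho-\rho^*|)$ for $\rho\in[\delta,1-\delta]$.

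(b) The map $\rho_\delta$ is nondecreasing, and
$$D_\delta(\theta,\rho_\delta(\theta'))\le\min\big\{|\theta-\theta'|\,|\rho_\delta(\theta)-\rho_\delta(\theta')|,\ V(|\theta-\theta'|)\big\}.$$

(c) We have $V(2\epsilon)\le4V(\epsilon)$ for $\epsilon>0$, and $c\epsilon^2\le V(\epsilon)\le\epsilon$ for $0<\epsilon\le1$.

Taking $\delta=0$ in Theorem 2 gives the minimax rate without a power constraint.

**Corollary 1.** Fix $N$ and $J$. The minimax regret is $\Theta(\Gamma)$, whether the baseline is known to be zero or is arbitrary. It is $o(\sqrt T)$ if $J(k)>0$ for all $k$. With constants that may depend on $N$, $J$ and $\sigma$,

$$\Gamma\asymp\sqrt{T/\log T}\ \text{ if }J(k)=\lambda A^{k-1},\qquad \Gamma\asymp T^{\gamma/(2\gamma+1)}\ \text{ if }J(k)=\lambda k^{-\gamma},\ \gamma>2.$$

The rate falls below $\sqrt T$ because a prompt that is barely effective should be sent only rarely. Misjudging the sign of its effect then costs little, and by Lemma 2 no other mistake of that size costs more.

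## 4. Inclusion of power constraints

### 4.1. Deriving the minimum amount of randomization

Recall that $v=\sigma^2\log(1/\alpha)/(NT\Delta^2)$.

**Proposition 2.** A powered design has $\bar I\ge v$ at every $\theta$ when the baseline is zero. In particular, no powered design exists if $v>1/4$.

A baseline can imitate the predictable part of a treatment effect. Only the unpredictable part $a_{i,t}-p_{i,t}$ of each action carries evidence.

### 4.2. The regret–power frontier

Our main result combines the preceding bounds. Put $c_\sigma=16\nu^2/\sigma^2=64+144/\sigma^2$.

**Theorem 3.**

(a) Every powered design satisfies, at every $\theta\in[-1,1]$,
$$R(\theta,0)\ \ge\ NT\,\Psi(\theta,v)-NM.$$

(b) If $c_\sigma v\le1/3$, then ROGUE-Dither with $\delta=c_\sigma v$ is powered. At every $\theta\in[-1,1]$ and under every baseline,
$$R(\theta,b)\ \le\ NT\,\Psi(\theta,c_\sigma v)+C\,(\Gamma+N\log NT).$$

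Apart from the additive term, the algorithm therefore does as well at each $\theta$ as any design powered for the effect size $\Delta/\sqrt{c_\sigma}$. This includes designs tuned to that particular $\theta$. The test in (b) compares a mean score with $\theta^\circ+\Delta/2$.

Without habituation, $\Psi(\theta,d)=|\theta|d$, and the theorem gives the familiar cost of order $|\theta|/\Delta^2$. With habituation the frontier has a quite different shape, as we show next.

### 4.3. Comparison with clipping

Let $W_q=\sum_{j\ge1}w_{jq}$. In particular, $W_1=J(1)-J(2)$.

**Proposition 3.** Suppose that $w_2\ge w_3\ge\cdots$ and that $\theta$ has an optimal rate in $[1/5,4/5]$. Every design whose prompt probabilities lie in $[p_{\min},1-p_{\min}]$ satisfies

$$R(\theta,b)\ge NT\min\{H(1/10),\ p_{\min}W_1/20\}-NM.$$

So clipping pays for a constant share of the total curvature $W_1$. The floors prescribed by Yao et al. (2021) and Li et al. (2025) are of order at least $v$. The following result evaluates the frontier for comparison.

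**Corollary 2.** Let $J(k)=\frac12hA^{k-1}$ with $h=1-A\in(0,1)$. Under this normalization every rate is optimal for some $\theta\in[0,1]$, and $W_1=h^2/2$.

(a) The effects for which a reduced fraction $s/q\in(0,1)$ is optimal form an interval. For $d\le1/q$, we have $\Psi(\theta,d)\le dW_q/4$ on this interval and $\Psi(\theta,d)\ge dW_q/8$ on its middle half. Here $W_q=h^3A^{q-2}/(2(1-A^q))$.

(b) If $(3-\sqrt5)/2$ is an optimal rate and $0<d\le1/3$, then $\Psi(\theta,d)\le A^{1/(3d)-2}$.

(c) If $h$ is sufficiently small and $d\le1/5$, the average of $\Psi(\theta,d)$ over $\theta\in[1/4,3/4]$ is at most $C_0\,dh^2\,(d+h\log(1/h))$, where $C_0$ is absolute. For each such $\theta$, the minimum in Proposition 3 equals $p_{\min}h^2/40$.

By (a), the cost of power falls exponentially with the period of the best schedule, while the cost of clipping does not.

For (b), fix $N$ and take $v=\eta/\log T$ with $\eta$ small. Then $T\,\Psi(\theta,c_\sigma v)$ is bounded. ROGUE-Dither has regret $O(\sqrt{T/\log T})$, while clipping at a floor of order $v$ has regret $\Omega(T/\log T)$.

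Part (c) shows that the advantage is not confined to special effects. When recovery is slow and $v$ is small, it holds for most effects in the range.

## 5. Trials with more than two arms

Now let there be arms $0,\dots,K-1$, with effects $\theta_a\in[-1/2,1/2]$ and curves $J_a$ that satisfy Assumption 1. Playing arm $a$ in round $t$ gives

$$b_t+\theta_a-\sum_{s<t}J_a(t-s)\mathbf 1[a_s=a]+\varepsilon_t.$$

Regret is defined as before. For $\Delta\le1/2$, a design is powered if Definition 1 holds for each contrast $\theta_a-\theta_0$. Put $Q=\sigma^2\log(1/\alpha)/\Delta^2$.

In the testing model of Li et al. (2025), all arms have the same dynamics. Near the global null, the cost of power in that setting is of order $(K-1)W_KQ$.

**Theorem 4.** Let $J_a=J$ for all $a$, and suppose $\max_a\theta_a-\min_a\theta_a\le KW_K/2$. Every powered design has

$$R(\theta,0)\ge\tfrac14(K-1)W_KQ-NM.$$

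If $T\ge K(K-1)\lceil c_\sigma Q/(2N)\rceil$, then round robin with random swaps of adjacent arms is powered and has

$$R(\theta,b)\le\tfrac{c_\sigma}4(K-1)W_KQ+CKN.$$

The learning bound of Theorem 2 does not extend to arbitrary multi-arm problems.

**Proposition 4.** There are three convex recovery curves such that, for $N=1$ and all large $T$, every design has $\sup_{\theta,b}R(\theta,b)\ge cT^{2/3}$.

In this example two different periodic schedules are tied, and every departure from periodicity has a cost bounded away from zero. Randomization therefore stays expensive even when the learner cannot tell which schedule is better.

## 6. Managerial implications

First, the number of prompts and the amount of randomization can be set separately. The rate $\rho$ serves the participant and the amplitude $d$ serves the test. The power requirement constrains the rate only through $d\le\rho\le1-d$.

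Second, coin rounds are the natural unit for planning a trial. The test needs $8\nu^2\log(1/\alpha)/\Delta^2$ of them, shared among all participants. The design delivers that number with certainty, however the learning unfolds.

Third, a pilot estimate of the recovery curve lets an investigator evaluate (4) before enrollment. This gives upper and lower bounds on what the desired power will cost participants.

## 7. Extensions and limitations

1. The two sides of Theorem 3 differ by a factor in the argument of $\Psi$. This gives a constant factor in the leading regret term in Corollary 2(a), but it need not do so elsewhere. We have not optimized the constants or evaluated the design on data.

2. The lower bounds on the cost of power require validity under history-dependent baselines, and Proposition 4 also uses such a baseline. If the baseline were known to be constant, a deterministic schedule using both actions could estimate $\theta$. Theorem 2 and Proposition 3 hold in that simpler model as well.

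3. Rounds other than coin rounds are not randomized given the design's earlier draws. Secondary analyses that need positive probabilities at every decision point must pay the cost in Proposition 3.

4. Theorem 1(b) covers any convex cost of the number of prompts in a window. We do not treat general nonlinear ROGUE dynamics, unknown recovery curves, or the multi-arm frontier away from the null.

## 8. Conclusion

For send-or-withhold trials with convex recovery, one explicit function describes the cost of statistical power, and the equation $\Gamma=NT\,V(1/\Gamma)$ gives the cost of learning. A single algorithm attains both by dithering an evenly spaced schedule. Power can cost far less than clipping suggests, and learning can cost less than it does in a stationary bandit.

## References

Audibert J-Y, Bubeck S (2009) Minimax policies for adversarial and stochastic bandits. *COLT*.

Bak P, Bruinsma R (1982) One-dimensional Ising model and the complete devil's staircase. *Phys. Rev. Lett.* 49.

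Basse G, Ding Y, Toulis P (2019) Minimax designs for causal effects in temporal experiments with treatment habituation. arXiv:1908.03531.

Blackwell D, Hodges JL (1957) Design for the control of selection bias. *Ann. Math. Statist.* 28.

Boruvka A, Almirall D, Witkiewitz K, Murphy SA (2018) Assessing time-varying causal effect moderation in mobile health. *J. Amer. Statist. Assoc.* 113.

Dekel O, Ding J, Koren T, Peres Y (2014) Bandits with switching costs: $T^{2/3}$ regret. *STOC*.

Efron B (1971) Forcing a sequential experiment to be balanced. *Biometrika* 58.

Greenewald K, Tewari A, Murphy S, Klasnja P (2017) Action centered contextual bandits. *NeurIPS*.

Hajek B (1985) Extremal splittings of point processes. *Math. Oper. Res.* 10.

Hubbard J (1978) Generalized Wigner lattices in one dimension and some applications to tetracyanoquinodimethane (TCNQ) salts. *Phys. Rev. B* 17.

Krishnamurthy A, Wu ZS, Syrgkanis V (2018) Semiparametric contextual bandits. *ICML*.

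Leqi L, Kılınç-Karzan F, Lipton ZC, Montgomery AL (2021) Rebounding bandits for modeling satiation effects. *NeurIPS*.

Li F, Mintz Y, Carpenter SM, Buman MP (2025) Power constrained nonstationary bandits with habituation and recovery dynamics. arXiv:2511.02944.

Liao P, Klasnja P, Tewari A, Murphy SA (2016) Sample size calculations for micro-randomized trials in mHealth. *Stat. Med.* 35.

Liu J, Jia H (2026) Bellman-centric learning: Near-optimal regret for linear bandits with memory. arXiv:2610.05659.

Mintz Y, Aswani A, Kaminsky P, Flowers E, Fukuoka Y (2020) Nonstationary bandits with habituation and recovery dynamics. *Oper. Res.* 68.

Pokrovsky VL, Uimin GV (1978) On the properties of monolayers of adsorbed atoms. *J. Phys. C* 11.

Sahu S, Wells MT (2026) The price of current-effect inference in nonstationary multi-armed bandits. arXiv:2610.29982.

Schuchman L (1964) Dither signals and their effect on quantization noise. *IEEE Trans. Commun. Technol.* 12.

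Simchi-Levi D, Wang C (2025) Multi-armed bandit experimental design: Online decision-making and adaptive inference. *Management Sci.*

Yao J, Brunskill E, Pan W, Murphy S, Doshi-Velez F (2021) Power constrained bandits. *Machine Learning for Healthcare*, PMLR 149.

## Appendix. Proofs of results in the text

Since $J(k)\to0$, summing second differences twice gives $J(l)=\sum_kw_k(k-l)_+$. Hence $\sum_kw_k\binom k2=\sum_lJ(l)\le M$, and $\sum_kk^2w_k\le4M$.

A window of length $k$ contains $(k-l)_+$ pairs of rounds at distance $l$. Every stationary schedule therefore has

$$\text{value}=\theta\rho-\sum_kw_k\,\mathbb E\varphi(n_k).\tag{6}$$

Throughout, $Z$ takes the values $-1,0,1$ with probabilities $\frac14,\frac12,\frac14$. For real $y$ and $d\ge0$,

$$\mathbb E|y+dZ|=\tfrac12|y|+\tfrac12\max\{|y|,d\}.\tag{7}$$

### Proof of Theorem 1

(a) The argument of the floor in (2) increases by an amount in $[\rho-d,\rho+d]\subseteq[0,1]$ each round, so $a_t\in\{0,1\}$. A time shift rotates $U$ modulo one and relabels the bits, so the schedule is stationary.

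In a coin round, $S_t=\lfloor U+\rho t\rfloor+\zeta_t$. Both values of $\zeta_t$ give a binary action, which forces $a_t=\zeta_t$. Coin rounds have probability $d$. So the expected variance of $a_0$ given $U$ and the earlier bits is $d/4$. Conditioning only on earlier actions cannot reduce it.

Given the bits, $n_k$ is the unbiased rounding of $k\rho+d(\zeta_0-\zeta_{-k})$ to its two neighboring integers. Thus

$$\mathbb Ef(n_k)=\mathbb Ef(k\rho+dZ)\tag{8}$$

for every continuous $f$ that is linear between consecutive integers. In particular the rate is $\rho$.

By (7), $\mathbb E(y+dZ)_+=y_++\frac14(d-|y|)_+$. At most one integer lies at distance less than $d$ from $k\rho$, and it is positive because $k\rho\ge d$. Therefore

$$H_d(\rho)=\sum_kw_k\,\mathbb E\varphi(k\rho+dZ).\tag{9}$$

Together with (6) and (8), this gives the value. It also shows that $H_d$ is convex on $[d,1-d]$.

(b) The information is at most $\operatorname{Var}(a_0)=\rho(1-\rho)$, so $d\le\rho\le1-d$.

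Let $p$ be the conditional probability of $a_0=1$ given earlier actions, and let $j$ be an integer. Given those actions, at most one value of $a_0$ makes $n_k=j$. Hence $\mathbb E|n_k-j|\ge\mathbb E\min\{p,1-p\}\ge d$. With Jensen's inequality,

$$\mathbb E|n_k-j|\ge\max\{|k\rho-j|,\,d\}.\tag{10}$$

By (7) and (8), the dithered schedule's $\mathbb E|n_k-j|$ is at most the right side. On $\{0,\dots,k\}$, a convex function is an affine function plus a nonnegative combination of the functions $|n-j|$. The two counts have the same mean, so the comparison follows. Taking $f=\varphi$ in (6) bounds the value. ∎

### Proof of Proposition 1

Take rounds $1,\dots,T$ of the $(\rho,0)$-dithered schedule at an optimal rate. Deleting the earlier prompts only raises rewards, so $\max G\ge TV(\theta)$.

Next we turn a design into a stationary schedule. Run independent copies of the trial, indexed by $\mathbb Z$. From each copy take the action sequence of a uniformly chosen participant. Concatenate these sequences, and shift by a uniform offset in $\{0,\dots,T-1\}$.

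Earlier sequences reduce the reward of a given sequence by at most $\sum_{t\ge1}\sum_{k\ge t}J(k)=M$. So the resulting schedule has

$$\text{value}\ \ge\ \frac1T\Big(\frac1N\sum_i\mathbb EG(a_i)-M\Big).\tag{11}$$

Now condition not only on earlier actions, but also on the offset, the chosen participant, and the earlier actions and rewards of the current trial. The expected variance of $a_0$ becomes exactly $\bar I$. The information is therefore at least $\bar I$, and Theorem 1(b) bounds the value by $V_{\bar I}(\theta)$. This proves the regret bound.

Applying the same argument to a fixed optimal sequence gives $\max G\le TV(\theta)+M$. ∎

### Proof of Lemma 1

For $L\ge2$ we have $m\le\lceil L/3\rceil\le L/2$. So $\ell$ exists, and $|\ell-\rho L|\le1$.

If $m=0$, there are no coin rounds. Otherwise $1\le\ell\le L-1$. Since $L$ is prime, the fractional parts of $U+\ell t/L$ then visit every grid point once, and exactly $m$ of them are at least $1-m/L$.

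All offsets are multiples of $1/L$, so stationarity and (8) hold for the discrete $U$. Replacing the stationary past by the participant's actual past costs at most $M$. The block thus contributes at least $L(\theta\ell/L-H_{m/L}(\ell/L))-M$ in expectation. The expression (3) is Lipschitz in $(\rho,d)$ with a constant depending only on $M$. This gives the stated bound.

Finally, $Y-\theta=(2a-1)(2b+\theta+2\varepsilon)$. In a coin round, $2a-1$ is a fair sign given the past, and $|2b+\theta|\le3$. Hence

$$\mathbb Ee^{z(Y-\theta)}\le\cosh(3z)\,e^{2z^2\sigma^2}\le e^{z^2\nu^2/2}.\qquad∎$$

### Proof of Lemma 2

(a) Let $y\ge0$ and $y+z\ge0$, and let $\varphi'(y;z)$ be the one-sided directional derivative. The slope of $\varphi$ jumps by one at each positive integer. For each integer $1\le j<|z|$, the $j$th integer strictly beyond $y$ in the direction of $z$ is positive and lies within distance $j$ of $y$. Therefore

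$$\varphi(y+z)\ge\varphi(y)+\varphi'(y;z)+\varphi(|z|).$$

Apply this with $y=k\rho^*+\delta Z$ and $z=k(\rho-\rho^*)$, and use (9):

$$H_\delta(\rho)\ge H_\delta(\rho^*)+H_\delta'(\rho^*;\rho-\rho^*)+H(|\rho-\rho^*|).$$

Optimality of $\rho^*$ gives $H_\delta'(\rho^*;\rho-\rho^*)\ge\theta(\rho-\rho^*)$, which proves (a).

(b) Write $\rho=\rho_\delta(\theta)$ and $\rho'=\rho_\delta(\theta')$. Then

$$D_\delta(\theta,\rho')+D_\delta(\theta',\rho)=(\theta-\theta')(\rho-\rho').$$

The left side is nonnegative, so $\rho_\delta$ is nondecreasing. By (a),

$$D_\delta(\theta,\rho')\le|\theta-\theta'|\,|\rho-\rho'|-H(|\rho-\rho'|).$$

Both bounds follow, the second from the definition of $V$.

(c) Let $\rho'=\rho_0(\epsilon)$. Since $V(0)=0$, part (b) gives

$$V(2\epsilon)-2V(\epsilon)=D_0(2\epsilon,\rho')+D_0(0,\rho')\le2V(\epsilon).$$

The remaining bounds follow from $0\le H(\rho)\le2M\rho^2$, which holds because $\varphi(y)\le y^2/2$. ∎

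### Proof of Theorem 2

**Upper bound.** At every stage, $d\le1/3$ and $\rho\in[d,1-d]$. We claim that

$$H_d(\rho)\le\tfrac12\big[H_\delta(\rho^-)+H_\delta(\rho^+)\big].\tag{12}$$

If $d=\delta$, this is convexity. Otherwise $d=(\rho^+-\rho^-)/3$, so $k\rho+dZ$ lies in $[k\rho^-,k\rho^+]$ and its mean is the midpoint. Convexity of $\varphi$ and (9) then bound $H_d(\rho)$ by $\frac12[H(\rho^-)+H(\rho^+)]$. Since $H\le H_\delta$, the claim follows.

Let $\tau_j$ be the number of rounds in the blocks of stage $j$, and put

$$\Lambda_j=\tfrac12\big[D_\delta(\theta,\rho^-)+D_\delta(\theta,\rho^+)\big].$$

By Bertrand's postulate, a block of the second kind at least halves the remaining time. Each participant therefore receives at most $j^*+\log_2T+1$ blocks. This is $O(\log NT)$, because (5) and Lemma 2(c) give $\Gamma\le\sqrt{NT}$. Proposition 1, Lemma 1 and (12) now yield

$$R(\theta,b)\le NT\,\Psi(\theta,\delta)+CN\log NT+N\sum_{j=0}^{j^*}\mathbb E[\tau_j\Lambda_j].\tag{13}$$

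Let $e_j=|\hat\theta_j-\theta|$. If $\hat\theta_j$ is never computed, set $e_j=\tau_j=\Lambda_j=0$. We split the last sum into two cases.

*Case 1: $e_j\le c_j$.* Here $\rho^-\le\rho_\delta(\theta)\le\rho^+$, and Lemma 2(b) gives $\Lambda_j\le c_j(\rho^+-\rho^-)$. This vanishes if $j=j^*$ or $d=0$.

Otherwise $\tau_j$ is at most the least prime that is at least $4^{j+1}/(Nd)$, whether or not that prime fits. By Bertrand's postulate, $\tau_j\le2+2\cdot4^{j+1}/(Nd)$. Since $\rho^+-\rho^-\le\min\{1,3d\}$, these stages contribute at most

$$\sum_jc_j\,(2N+24\cdot4^j)\le CN\sqrt{j^*}+C\sum_j2^j\sqrt{j^*-j}\le C(N\log NT+\Gamma).$$

*Case 2: $e_j>c_j$.* Both points $\hat\theta_j\pm c_j$ are within $2e_j$ of $\theta$, so Lemma 2(b) gives $\Lambda_j\le V(2e_j)$. Monotonicity of $V$ and Lemma 2(c) give $V(y)\le(1+4y^2\Gamma^2)V(1/\Gamma)$ for $y\ge0$. By (5),

$$N\tau_j\Lambda_j\le\Gamma\,(1+16\,\Gamma^2e_j^2).$$

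For $j\ge1$, the estimate $\hat\theta_j$ averages at least $4^j$ scores, and their number is fixed before their blocks begin. Lemma 1 therefore gives

$$\mathbb P(e_j>y)\le2e^{-y^2/(2s_j^2)},\qquad s_j=\nu2^{-j}.$$

This also holds for $j=0$, because $e_0\le1$ and $\nu\ge3$.

Put $u=j^*-j$, so that $c_j^2=6us_j^2$ and $\Gamma^2s_j^2\le\nu^24^u$. Integrating the tail bound gives

$$\mathbb E\big[e_j^2\,\mathbf 1[e_j>c_j]\big]\le2s_j^2(6u+2)e^{-3u}.$$

Case 2 thus contributes at most

$$\Gamma\sum_{u\ge0}2e^{-3u}\big(1+16\nu^24^u(6u+2)\big)\le C\Gamma,$$

since $4<e^3$. Substituting both cases into (13) proves the upper bound.

**Lower bound.** Let the baseline be zero, and consider $\theta=\pm1/\Gamma$, with laws $\mathbb P_\pm$. Let $n$ be the total number of prompts. Under $\mathbb P_-$, the regret is at least $\mathbb E_-n/\Gamma$. Under $\mathbb P_+$, the realized regret is nonnegative and at least $NT\,V(1/\Gamma)-n/\Gamma=\Gamma-n/\Gamma$.

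Choose $\eta>0$ with $2\eta+\sqrt\eta/\sigma\le1/2$. If $\mathbb E_-n\ge\eta\Gamma^2$, we are done. Otherwise the chain rule gives

$$\mathrm{KL}(\mathbb P_-\|\mathbb P_+)=\frac{2\,\mathbb E_-n}{\sigma^2\Gamma^2}\le\frac{2\eta}{\sigma^2}.$$

By Markov's and Pinsker's inequalities, $\mathbb P_+(n\ge\Gamma^2/2)\le2\eta+\sqrt\eta/\sigma\le1/2$. The regret under $\mathbb P_+$ is then at least $\Gamma/4$. ∎

### Proof of Corollary 1

Lemma 2(c) and (5) give $\Gamma\ge c(NT)^{1/3}$. For fixed $N$, the logarithmic term in Theorem 2 is therefore negligible. Since $\Psi(\theta,0)=0$, the minimax regret is $\Theta(\Gamma)$.

For an integer $g\ge1$,

$$H(1/g)=\sum_{k,j}w_k(k/g-j)_+=\frac1g\sum_{j\ge1}J(jg).$$

So $V(\epsilon)\ge\epsilon/(2g)$ whenever $\sum_jJ(jg)\le\epsilon/2$.

Conversely, $H(\rho)/\rho$ is nondecreasing by convexity. If $J(g)\ge\epsilon$, no rate $\rho\ge1/g$ has positive value, and so $V(\epsilon)\le\epsilon/g$.

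If $J$ never vanishes, it follows that $V(\epsilon)=o(\epsilon)$ as $\epsilon\to0$. Geometric recovery gives $V(\epsilon)\asymp\epsilon/\log(1/\epsilon)$, and power-law recovery gives $V(\epsilon)\asymp\epsilon^{1+1/\gamma}$. Substituting into (5) proves the three claims. ∎

### Proof of Proposition 2

Let $\mathbb P$ be the law of the trial, including the design's random draws, under effect $\theta$ and zero baseline. Under $\mathbb P$, fix $p_{i,t}$ as a $[0,1]$-valued function of the earlier actions and rewards.

Choose $\theta'\in[-1,1]$ with $|\theta-\theta'|=\Delta$. Let $\mathbb P'$ be the law under effect $\theta'$ and baseline $b_{i,t}=(\theta-\theta')p_{i,t}$. This baseline satisfies Assumption 2.

The two conditional reward means differ by $(\theta-\theta')(a_{i,t}-p_{i,t})$. By the chain rule,

$$\mathrm{KL}(\mathbb P\|\mathbb P')=\frac{\Delta^2}{2\sigma^2}\sum_{i,t}\mathbb E(a_{i,t}-p_{i,t})^2=\frac{\Delta^2}{2\sigma^2}\,NT\,\bar I.\tag{14}$$

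A powered design distinguishes these laws with both errors at most $\alpha$. Data processing gives

$$\mathrm{KL}(\mathbb P\|\mathbb P')\ge(1-2\alpha)\log\frac{1-\alpha}\alpha\ge\frac12\log\frac1\alpha.$$

The last inequality holds at $\alpha=1/5$, and the ratio of its two sides increases as $\alpha$ decreases. Hence $\bar I\ge v$. Finally, $\bar I\le1/4$ for every design. ∎

### Proof of Theorem 3

Part (a) follows from Propositions 1 and 2 and the monotonicity of $\Psi$. The regret bound in (b) is Theorem 2.

It remains to prove power. Blocks cover at least $T-1$ rounds, and all have $d\ge\delta$. By Lemma 1, every run has at least

$$\delta N(T-1)\ge\delta NT/2=8\nu^2\log(1/\alpha)/\Delta^2$$

coin rounds. Let $n$ be the ceiling of the right side. Reject $H_0$ if the mean of the first $n$ scores exceeds $\theta^\circ+\Delta/2$.

Whether a decision point is a coin round is determined before its coin is tossed. The conditional bound in Lemma 1 can therefore be iterated over these $n$ scores. Each error probability is at most $\exp(-n\Delta^2/(8\nu^2))\le\alpha$. ∎

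### Proof of Proposition 3

Form the stationary schedule used in (11), and call its rate $\rho$. Its conditional prompt probabilities also lie in $[p_{\min},1-p_{\min}]$.

Fix $k\ge2$, and put $j=\lfloor k\rho\rfloor$ and $n'=n_k-a_0$. Subtracting from $\varphi$ the line that agrees with it on $[j,j+1]$ gives

$$\mathbb E\varphi(n_k)-\varphi(k\rho)=\tfrac12\,\mathbb E[(n_k-j)(n_k-j-1)]\ge\mathbb E\operatorname{dist}(n_k,\{j,j+1\}).$$

Given the past, one value of $a_0$ makes this distance equal to $|n'-j|$. The right side is therefore at least $p_{\min}\mathbb E|n'-j|\ge p_{\min}\|(k-1)\rho\|$.

Since $w_k$ is nonincreasing for $k\ge2$,

$$\sum_{k\ge2}w_k\|(k-1)\rho\|\ge\frac12\sum_{k\ge2}w_k\big(\|(k-1)\rho\|+\|(k-2)\rho\|\big)\ge\frac12W_1\|\rho\|.$$

By (6), the value falls short of $V(\theta)$ by at least $D_0(\theta,\rho)+\frac12p_{\min}W_1\|\rho\|$. If $\|\rho\|\ge1/10$, the second term is at least $p_{\min}W_1/20$. Otherwise $\rho$ is at least $1/10$ from the optimal rate, and Lemma 2(a) bounds the first term below by $H(1/10)$. Now use (11) and $\max G\ge TV(\theta)$. ∎

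### Proof of Corollary 2

Here $w_k=\frac12h^3A^{k-2}$ for $k\ge2$. The slopes of $H$ run from $0$ to $\sum_kk(k-1)w_k=1$, so every rate is optimal for some $\theta\in[0,1]$.

(a) The rate $\rho^*=s/q$ is optimal exactly for $\theta\in[H'_-(\rho^*),H'_+(\rho^*)]$. We have $\|k\rho^*\|\ge1/q\ge d$ unless $q$ divides $k$. Using the rate $\rho^*$ in (4) gives the upper bound.

For the lower bound, write $\theta=(1-u)H'_-(\rho^*)+uH'_+(\rho^*)$ with $u\in[1/4,3/4]$. Let $L_k$ be the supporting line of $\varphi$ at $k\rho^*$ whose slope is the same mixture of the one-sided slopes. Then $\sum_kw_kL_k(k\rho)=\theta\rho-V(\theta)$. By (9),

$$V(\theta)-\theta\rho+H_d(\rho)=\sum_kw_k\,\mathbb E\big[(\varphi-L_k)(k\rho+dZ)\big].$$

All terms are nonnegative. If $q$ divides $k$, then $(\varphi-L_k)(y)\ge|y-k\rho^*|/4$, and by (7) the expectation is at least $d/8$.

(b) The rate $\rho^*=(3-\sqrt5)/2$ is a root of $y^2-3y+1$. Let $j$ be the integer nearest to $k\rho^*$. Then

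$$1\le|j^2-3jk+k^2|\le\|k\rho^*\|\,(\sqrt5\,k+\tfrac12)\le3k\,\|k\rho^*\|.$$

So only lags $k>1/(3d)$ contribute to the last sum in (3). Hence $\Psi(\theta,d)\le\frac d4\sum_{k>1/(3d)}w_k\le A^{1/(3d)-2}$.

(c) We have $0\le y^2/2-\varphi(y)\le y/2$ for $y\ge0$. As $h\to0$, we also have $\sum_kk^2w_k\to1$ and $\sum_kkw_k\to0$. Thus $H(\rho)\to\rho^2/2$ uniformly. For small $h$, all optimal rates for $\theta\in[1/4,3/4]$ lie in $[1/5,4/5]$, and $H(1/10)>h^2$. This proves the claim about clipping.

The image of Lebesgue measure under $\rho_0$, restricted to $(0,1)$, is the second derivative of $H$. For each $l$, this measure places mass $lw_l$ at each point $i/l$ with $0<i<l$.

Let $g=\gcd(k,l)$. As $i$ runs from $1$ to $l$, the points $ki/l$ modulo one cover a grid of spacing $g/l$ exactly $g$ times. Hence $\sum_i(d-\|ki/l\|)_+\le ld^2+gd$. Using the rate $\rho_0(\theta)$ in (4) gives

$$4\int_{1/4}^{3/4}\Psi(\theta,d)\,d\theta\le d^2\,W_1\sum_ll^2w_l+d\sum_{k,l}l\,w_kw_l\gcd(k,l).$$

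The first term is $O(d^2h^2)$. In the second, bound the greatest common divisor by the sum of all common divisors. The double sum is then at most

$$\sum_gg^2\Big(\sum_jw_{jg}\Big)\Big(\sum_jj\,w_{jg}\Big)\le\frac{h^6}{4A^4}\sum_g\frac{g^2A^{2g}}{(1-A^g)^3}.$$

Since $A^g\le e^{-hg}$ and $1-A^g\ge\frac12\min\{hg,1\}$, this is $O(h^3\log(1/h))$. ∎

### Proof of Theorem 4

**Lower bound.** Consider a stationary $K$-arm schedule. Let $\rho_a$, $I_a$ and $n_{a,k}$ be the rate, information and window counts of the indicator process of arm $a$. By (6), the value is

$$\sum_a\theta_a\rho_a-\sum_kw_k\,\mathbb E\sum_a\binom{n_{a,k}}2.$$

Round robin makes the counts in every window as equal as possible, so it minimizes each inner sum. For $k=jK$, the excess over this minimum is $\frac12\sum_a(n_{a,k}-j)^2$. By integrality and (10),

$$\mathbb E(n_{a,jK}-j)^2\ge\mathbb E|n_{a,jK}-j|\ge\tfrac12\big(I_a+K|\rho_a-1/K|\big).$$

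The assumption on the effects gives

$$\sum_a\theta_a(\rho_a-1/K)\le\tfrac14KW_K\sum_a|\rho_a-1/K|.$$

Let $g^*$ be the value of round robin. The last two displays show that the schedule has value at most $g^*-\frac14W_K\sum_aI_a$.

The construction in Proposition 1 now gives $Tg^*\le\max G\le Tg^*+M$ and

$$R(\theta,0)\ge\tfrac14NT\,W_K\sum_a\bar I_a-NM,$$

where $\bar I_a$ is defined from the conditional probabilities of arm $a$. For $a\ne0$, repeat the proof of Proposition 2, changing only $\theta_a$ and using those probabilities. It gives $NT\bar I_a\ge Q$.

**Upper bound.** For each $a\ne0$ in turn, give every participant $\lceil c_\sigma Q/(2N)\rceil$ cycles of length $K$. Each cycle begins with arms $0$ and $a$ in a fair random order, and continues with the other arms in a fixed order. After these $K-1$ phases, play round robin.

The first round of each randomized cycle is a fair coin between arms $0$ and $a$. Add the known habituation back to its reward, and multiply by $2$ if arm $a$ was played and by $-2$ otherwise. As in Lemma 1, the result is conditionally $\nu$-sub-Gaussian with mean $\theta_a-\theta_0$. There are at least $c_\sigma Q/2=8\nu^2\log(1/\alpha)/\Delta^2$ such scores for each contrast, so the design is powered.

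Two plays of a swapped arm that are $j$ cycles apart have a lag distributed as $jK+Z$, and $\mathbb EJ(jK+Z)=J(jK)+w_{jK}/4$. There are two swapped arms, so a cycle loses at most $W_K/2$ relative to $Kg^*$. Each phase boundary costs at most $M$ per participant, and the last incomplete cycle costs at most $CK$. Summing these losses proves the bound. ∎

### Proof of Proposition 4

Let $\lambda=1/30$ and $\epsilon=T^{-1/3}$. Take

$$J_0=0,\qquad J_1(k)=\lambda\big[(2-k)_++(3-k)_+\big],\qquad J_2(k)=\lambda(6-k)_+,$$

and $\theta^\pm=(0,\ 3\lambda\pm\epsilon,\ 15\lambda)$.

Let $n$ be the number of plays of arm 1, and let $n_{a,k,t}$ count the plays of arm $a$ in $(t-k,t]$. Define

$$X=\sum_{t=6}^T\Big[\binom{n_{1,2,t}}2+\frac{(n_{1,3,t}-1)(n_{1,3,t}-2)}2+\frac{(n_{2,6,t}-3)^2}2\Big].$$

We call the summands penalties. Each is zero or at least $1/2$. Counting pairs by windows gives

$$G=\tfrac{11}2\lambda T-\lambda X\pm\epsilon n+O(1).\tag{15}$$

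*Step 1: every two-sided sequence without penalties has period six.* In such a sequence, every window of length six contains three plays of arm 2. So arm 2 occupies exactly three residue classes modulo six. The gaps between plays of arm 1 are two or three. Arm 1 therefore performs a two-sided walk, with steps $+2$ and $+3$, on the set $F$ of the other three residues.

The possible cycles of this walk are $\{y,y+3\}$ and $\{y,y+2,y+4\}$. A three-element set contains at most one such cycle. A two-sided walk in a finite directed graph with only one cycle stays on that cycle. This proves periodicity.

Both cycles occur, in the repetitions of 12 and of 122120. Their rates for arm 1 are $1/2$ and $1/3$.

*Step 2: randomization incurs penalties.* There is a constant $r$ such that $a_t=a_{t-6}$ whenever all penalties within $r$ rounds of $t$ are defined and vanish. Otherwise a diagonal argument would give a two-sided sequence contradicting Step 1. Hence $\#\{t:a_t\ne a_{t-6}\}\le CX+C$.

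Let $p_t$ be the conditional probability of arm 1. The conditional probability of $a_t\ne a_{t-6}$ is at least $\min\{p_t,1-p_t\}$. Therefore

$$\sum_t\mathbb E[p_t(1-p_t)]\le C\,\mathbb EX+C.\tag{16}$$

*Step 3: the two effects require different schedules.* The first two terms of each penalty give $T/3-CX-C\le n\le T/2+CX+C$. Compare (15) with the two periodic sequences of Step 1. For large $T$, the realized regret is at least

$$\tfrac\lambda2X+\epsilon|n-T/2|-C\ \text{ under }\theta^+,\qquad\tfrac\lambda2X+\epsilon|n-T/3|-C\ \text{ under }\theta^-.\tag{17}$$

*Step 4: the two effects are hard to distinguish.* Let $\mathbb P_+$ have effects $\theta^+$ and zero baseline, and define $p_t$ under this law. Let $\mathbb P_-$ have effects $\theta^-$ and baseline $2\epsilon p_t$. The calculation in (14), together with (16), gives

$$\mathrm{KL}(\mathbb P_+\|\mathbb P_-)\le C\epsilon^2(\mathbb E_+X+1).$$

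Suppose the regret under $\mathbb P_+$ is at most $\eta T^{2/3}$. By (17), this divergence is at most $C\eta+o(1)$, and $\mathbb E_+|n-T/2|\le(\eta+o(1))T$. For a small constant $\eta$ and large $T$, Markov's and Pinsker's inequalities give $\mathbb P_-(n\ge5T/12)\ge1/2$. By (17), the regret under $\mathbb P_-$ is then at least $T^{2/3}/24-C$. ∎
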